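\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Analysis of Multi-Objective A2C with a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy with several conflicting rewards can be trained by following a noisy common descent direction of its losses.
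For one such algorithm, \textit{MO-A2C}, Amidzadeh (2023) states that the distance to a Pareto solution contracts in mean, up to a variance term.
However, the statement is false as printed: its norms must be squared, and its proof uses a sign condition that the hypotheses do not imply.
In this paper, we prove the corrected theorem, with the original constants and a weaker learning-rate condition, from one pathwise inequality and no lemma.
We then show that the sign condition is necessary for the learning rates under which the theorem is meant to give convergence.
When the condition fails, the iterates still converge in mean square, to a random Pareto solution.
Two counterexamples show that neither correction can be avoided.
\end{abstract}

\section{Introduction}
Reinforcement learning problems often have several rewards that cannot be maximized together.
The Multi-Objective Advantage Actor-Critic (\textit{MO-A2C}) algorithm of \citet{Amidzadeh2023} handles them by weighting the policy gradients so that their expected combination has minimum norm.
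The main result of that paper, Theorem 4.1, is a one-step recursion for the distance between the actor parameter and a Pareto solution.
Its proof passes through a descent lemma, a closed form for the weights, and a corollary bounding the combined gradient.
However, its last step discards a term whose sign is not established.

The noiseless problem is well understood.
\citet{Fliege2019} obtain a linear rate for strongly convex losses.
\citet{Tanabe2023} prove linear rates both for the distance to the limit point and for a merit function.
However, they use that every loss decreases at every step, which noise destroys.
For noisy gradients, \citet{Mercier2018} study mean-square and almost-sure convergence with sampled weights.
\citet{Liu2024} obtain rates on a bounded region, assuming Lipschitz weights.
\citet{Xu2025} derive a recursion for a weighted optimality gap, assuming bounded losses.
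\citet{Chen2026} bounds a stationarity measure for non-convex losses.
None of these stochastic results is the recursion considered here.
\citet{Amidzadeh2025} give convergence guarantees for a related forward-backward algorithm.
We have not examined the proofs of that paper, so our comparison is with the proof of 2023.

In this paper, we compare the new iterate with the Pareto solution directly, before taking any expectation.
This device is not ours.
It is the three-point inequality of proximal gradient methods \citep{Beck2009}, used with gradient errors by \citet{Xiao2014} and with several objectives by \citet[Lemma 5.2]{Tanabe2023}.
The latter is the closest work to ours, and its Theorems 5.3 and 5.4 are noiseless counterparts of our Theorems \ref{Thm1} and \ref{Thm3}.
Our proofs invoke none of these results.

Our contributions are the following:

(1) We give a lemma-free proof of the corrected recursion (Theorem \ref{Thm1}).

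(2) We then show that its sign condition is necessary for vanishing, non-summable learning rates (Theorem \ref{Thm2}), and we establish what holds without that condition (Theorem \ref{Thm3}).

(3) We finally refute the printed statement (Section \ref{Sec_Ex}).

Item (1) alone replaces the original proof. Items (2) and (3) justify the change of statement.

\textbf{Notations}: Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.
We write $\one$ for the all-ones vector, $\mathbf{e}_m$ for the $m$-th unit vector, $\Delta$ for the probability simplex of $\mathbb{R}^r$, and $\preceq$ for the positive semi-definite order.

\section{Background}
\subsection{MO-Actor Update}
Let $J_1,\ldots,J_r:\mathbb{R}^n\to\mathbb{R}$ be the expected actor losses.
Put $\nabla\bJ=[\nabla J_1,\ldots,\nabla J_r]$, and $J_{\bl}=\sum_j\lambda_jJ_j$ for $\bl\in\Delta$.
A point is a Pareto solution if no other point lowers one loss without raising another.
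These points form the set $\mathcal{P}$.

At iteration $i$, a fresh episode and the current critic give an estimate $\nabla\hat{\bJ}^i$ of $\nabla\bJ(\bt^i)$.
The actor then performs:
\begin{align}\label{EQ_update}
\bt^{i+1}=\bt^i-\mu_i\nabla\hat{\bJ}^i\ba^i,\qquad
\ba^i\in\operatorname*{argmin}_{\bl\in\Delta}\|\nabla\bJ(\bt^i)\bl\|^2,
\end{align}
with deterministic learning rates $\mu_i>0$ and $\E\|\bt^0\|^2<\infty$.
The \emph{history at $i$} is everything determined before this episode is drawn, including $\bt^i$, $\ba^i$ and the critic.
We write $\E_i$ for the expectation given this history, and split the direction as:
$$
\nabla\hat{\bJ}^i\ba^i=\bq^i+\bx^i,\qquad \bq^i=\nabla J_{\ba^i}(\bt^i).
$$

\subsection{Original Statement}
Let $\bG_i=\nabla\bJ(\bt^i)^\top\nabla\bJ(\bt^i)$ and $d_i=\E\|\bt^i-\bt^*\|^2$.
\citet[Theorem 4.1]{Amidzadeh2023} takes Assumptions 1--3 below, a Pareto solution $\bt^*$, and learning rates with
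\begin{align}\label{EQ_rate}
\mu_i\le\frac1L,\qquad \mu_iL\|\bB\|\le\E\Big\{\frac{1}{\one^\top\bG_i^{-1}\one}\Big\}.
\end{align}
The claimed conclusion is:
\begin{align}\label{EQ_rec}
d_{i+1}\le(1-\gamma\mu_i)\,d_i+2\mu_i^2\|\bB\|.
\end{align}
The squares in $d_i$ are missing from the printed theorem, but both its proof and its corollary use them.
The substantive problem is step (c) of that proof, which treats
\begin{align}\label{EQ_gap}
g_i:=\E\big\{J_{\ba^i}(\bt^{i+1})-J_{\ba^i}(\bt^*)\big\}
\end{align}
as non-negative.
The lemma quoted for this step compares $\bt^{i+1}$ with $\bt^i$, not with $\bt^*$.
Pareto optimality does not give the sign either, since $\bt^*$ may be optimal for weights other than $\ba^i$.

\section{Convergence Analysis}
We work under the three assumptions of the original analysis.

\textbf{Assumption 1:} The estimate is unbiased: $\E_i\nabla\hat{\bJ}^i=\nabla\bJ(\bt^i)$.

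The original paper derives this from an action-independent critic error.
That derivation also shows that the expected gradients, and hence the differences of expected losses, do not depend on the critic.
We therefore omit the critic parameter.

\textbf{Assumption 2:} There are constants $0<\gamma\le L$ such that, for all $j$, $\bt$ and $\bt'$:
\begin{align}\label{EQ_curv}
\frac\gamma2\|\bt'-\bt\|^2\le J_j(\bt')-J_j(\bt)-\nabla J_j(\bt)^\top(\bt'-\bt)\le\frac L2\|\bt'-\bt\|^2.
\end{align}
By averaging, the same bounds hold for every $J_{\bl}$.

\textbf{Assumption 3:} $\E_i\{(\nabla\hat{\bJ}^i)^\top\nabla\hat{\bJ}^i\}-\bG_i\preceq\bB$ for a fixed matrix $\bB\succeq\mathbf{0}$.

Since $\|\ba^i\|\le1$, Assumptions 1 and 3 give:
\begin{align}\label{EQ_noise}
\E_i\bx^i=\mathbf{0},\qquad \E_i\|\bx^i\|^2\le{\ba^i}^\top\bB\ba^i\le\|\bB\|.
\end{align}
The gradients grow at most linearly by Assumption 2, so every iterate is square-integrable.
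The three assumptions are in force in all results below.

\begin{thm}\label{Thm1}
Let $\mu_i\le1/L$.
Let $\bt^*$ be any fixed point, or any square-integrable point determined by the history at $i$. Then:
$$
\E\|\bt^{i+1}-\bt^*\|^2\le(1-\gamma\mu_i)\,\E\|\bt^i-\bt^*\|^2+2\mu_i^2\|\bB\|-2\mu_ig_i.
$$
In particular, recursion (\ref{EQ_rec}) holds whenever $g_i\ge0$.
\end{thm}
\begin{proof}
Drop the index $i$ and write $\bt^+=\bt^{i+1}$. For every realization:
\begin{align*}
2\mu\big(J_{\ba}(\bt^+)-J_{\ba}(\bt^*)\big)
&\overset{a}\le 2\mu\,\bq^\top(\bt^+-\bt^*)+\|\bt^+-\bt\|^2-\gamma\mu\|\bt-\bt^*\|^2\\
&\overset{b}=(1-\gamma\mu)\|\bt-\bt^*\|^2-\|\bt^+-\bt^*\|^2-2\mu\,\bx^\top(\bt^+-\bt^*).
\end{align*}
Here, (a) is the upper bound of (\ref{EQ_curv}) at $\bt'=\bt^+$ minus its lower bound at $\bt'=\bt^*$, with $\mu L\le1$.
For (b), substitute $\mu\bq=\bt-\bt^+-\mu\bx$.
Now $\bt^+-\bt^*$ equals $-\mu\bx$ plus a vector determined by the history.
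By (\ref{EQ_noise}), the term $-2\mu\,\bx^\top(\bt^+-\bt^*)$ therefore has mean $2\mu^2\E\|\bx\|^2\le2\mu^2\|\bB\|$.
Taking expectations finishes the proof.
\end{proof}

The original argument produces a term $\E\|\bq^i\|^2$, and needs its lemma and corollary to remove it.
Here that term never appears.
We use neither the inverse of $\bG_i$, nor a formula for $\ba^i$, nor the second bound in (\ref{EQ_rate}).
The proof thus covers any weights in $\Delta$ chosen before the episode is drawn, such as weights computed from a moving average over earlier episodes.

The condition $g_i\ge0$ holds if $J_j(\bt^*)\le J_j(\bt^{i+1})$ for all $j$, which is the domination property used in the noiseless theory.
It also holds if $\bt^*$ is the minimizer of $J_{\ba^i}$, which is a Pareto solution.
Hence each single step satisfies (\ref{EQ_rec}) for some history-dependent Pareto solution, with no added hypothesis.
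To iterate the recursion, one point must serve for all steps. Consider learning rates with
\begin{align}\label{EQ_vanish}
\mu_i\to0,\qquad \textstyle\sum_i\mu_i=\infty.
\end{align}

\begin{corollary}\label{Cor1}
Let $\bt^*$ be fixed. If $\mu_i\le1/L$ and $g_i\ge0$ for all $i$, and (\ref{EQ_vanish}) holds, then $d_i\to0$.
\end{corollary}
\begin{proof}
Fix $\epsilon>0$. For large $i$ we have $2\mu_i\|\bB\|\le\gamma\epsilon$, so (\ref{EQ_rec}) gives
$d_{i+1}-\epsilon\le(1-\gamma\mu_i)(d_i-\epsilon)$.
The factors lie in $[0,1]$, and every tail product of them vanishes by (\ref{EQ_vanish}).
Hence $\limsup_i d_i\le\epsilon$.
\end{proof}

This is the argument of the original Corollary 4.1, credited there to \citet{Turinici2021}.
That corollary needs $\sum_i\mu_i=\infty$ too, without stating it.
The argument applies to any non-negative sequence obeying (\ref{EQ_rec}).

In this regime, Theorem \ref{Thm1} covers every case in which the original conclusion is true:

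\begin{thm}\label{Thm2}
Suppose that (\ref{EQ_rate}) holds for all $i$, together with (\ref{EQ_vanish}).
For a fixed point $\bt^*$, the following are equivalent:
(i) $g_i\ge0$ for all $i$;
(ii) recursion (\ref{EQ_rec}) holds for all $i$;
(iii) $d_i\to0$.
\end{thm}
\begin{proof}
See Section \ref{Sec_P2} of the Supplementary Material.
\end{proof}

Such a fixed point need not exist. However, a recursion of the same form always holds for
$$
D_i=\frac2L\,\E\,u(\bt^i),\qquad u(\bt)=\min_{\bl\in\Delta}\big(J_{\bl}(\bt)-\min J_{\bl}\big),
$$
where $u$ is the minimax dual form of the merit function used by \citet{Tanabe2023}.

\begin{thm}\label{Thm3}
If $\mu_i\le1/L$, then:
\begin{align}\label{EQ_merit}
D_{i+1}\le(1-\gamma\mu_i)D_i+\mu_i^2\|\bB\|,\qquad
D_i\le\E\dist(\bt^i,\mathcal{P})^2\le\frac L\gamma D_i.
\end{align}
If (\ref{EQ_rate}) holds for all $i$, together with (\ref{EQ_vanish}), then there is a random point $\bt^\infty$, almost surely in $\mathcal{P}$, with:
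$$
\E\|\bt^i-\bt^\infty\|^2\le\frac{4L}{\gamma}D_i\to0.
$$
\end{thm}
\begin{proof}
See Section \ref{Sec_P3} of the Supplementary Material.
\end{proof}

The convergence-in-mean guarantee thus survives without a sign condition, once the limit may depend on the run.
We do not claim the one-step recursion (\ref{EQ_rec}) for $\bt^\infty$, which depends on future episodes.

\section{Counterexamples}\label{Sec_Ex}
We specify the losses and their gradient estimates directly, since the original proof uses the decision process only through Assumptions 1--3.
Below, $\gamma=L=1$ and the $\varepsilon_i$ are independent uniform signs.

\subsection{Unsquared Norms}
Take $n=r=1$, $J_1(\theta)=\theta^2/2$ and gradient noise $\varepsilon_i/4$, so that $\|\bB\|=1/16$ and $\theta^*=0$.
The choice $\theta^0=1$, $\mu_0=1$ satisfies (\ref{EQ_rate}).
Then $\E|\theta^1|=1/4$, whereas the printed bound is $1/8$.

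\subsection{Fixed Pareto Solutions}
Take $n=r=2$, $\bt=(x,y)$ and
$$
J_1=\tfrac12\big((x-1)^2+y^2\big),\qquad J_2=\tfrac12\big((x+1)^2+y^2\big),
$$
so that $\mathcal{P}=[-1,1]\times\{0\}$.
Add the noise $\varepsilon_i\mathbf{e}_1$ to both gradients when $y>1/2$, and no noise otherwise.
Assumption 3 holds with $\bB=\one\one^\top$, so $\|\bB\|=2$.
For $|x|\le1$ and $y\ne0$, we have $\bq=(0,y)$.
Moreover, $\nabla\bJ$ is invertible and $\nabla\bJ^\top\mathbf{e}_2=y\one$, which gives $\one^\top\bG^{-1}\one=y^{-2}$.

Start at $\bt^0=(0,1)$ and define $y_0=1$, $\mu_i=y_i^2/2$ and $y_{i+1}=(1-\mu_i)y_i$. Then:
$$
\bt^i=(-\varepsilon_0/2,\;y_i)\qquad\text{for } i\ge1,
$$
and (\ref{EQ_rate}) holds at every step.
The positive sequence $y_i$ decreases to a solution of $y=y-y^3/2$, that is, to $0$.
Hence $\mu_i\to0$ and $\prod_i(1-\mu_i)=0$, so (\ref{EQ_vanish}) holds too.
For any $\bt^*=(z,0)\in\mathcal{P}$ and $i\ge1$, we have $d_i=\frac14+z^2+y_i^2$, and therefore:
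$$
d_{i+1}-(1-\mu_i)d_i=\mu_i\big(\tfrac14+z^2\big)-\mu_i(1-\mu_i)y_i^2\ge\tfrac14\mu_i-2\mu_i^2.
$$
This exceeds $2\mu_i^2\|\bB\|=4\mu_i^2$ once $\mu_i<1/24$.
From then on, (\ref{EQ_rec}) fails for \emph{every} fixed Pareto solution.
Since $d_i\ge1/4$, the original Corollary 4.1 fails for each of them as well.

\section{Conclusion}
In this paper, we derived the mean-square recursion of \textit{MO-A2C} from one pathwise inequality.
The printed statement is false, so we proved it with squared norms and with the sign condition that its original proof uses.
We then showed that this condition is equivalent to the recursion for admissible vanishing, non-summable learning rates.
Without the condition, the same rates still give mean-square convergence to a random Pareto solution.

\appendix
\newpage
\noindent{\large SUPPLEMENTARY MATERIAL}

\section{A Lemma Needed for Theorems \ref{Thm2} and \ref{Thm3}}
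Theorem \ref{Thm1} does not depend on this material.
The following lemma extends Lemma A.1 of \citet{Amidzadeh2023} from the current weights to any weights known in advance.

\begin{lem}\label{Lem1}
Let $\mu_k\le1/L$, and let $\bl\in\Delta$ be determined by the history at $k$. Then:
$$
\E J_{\bl}(\bt^{k+1})\le\E J_{\bl}(\bt^k)-\frac{\mu_k}2\Big(\E\|\bq^k\|^2-\mu_kL\|\bB\|\Big).
$$
If (\ref{EQ_rate}) holds at step $k$, then $\E J_{\bl}(\bt^{k+1})\le\E J_{\bl}(\bt^k)$.
\end{lem}
\begin{proof}
The vector $\bq^k$ is the projection of the origin onto the convex hull of the gradients, so:
\begin{align}\label{EQ_descent}
\nabla J_{\bl}(\bt^k)^\top\bq^k\ge\|\bq^k\|^2.
\end{align}
Together with (\ref{EQ_curv}) and (\ref{EQ_noise}), this gives:
$$
\E_kJ_{\bl}(\bt^{k+1})\le J_{\bl}(\bt^k)-\mu_k\|\bq^k\|^2+\frac{L\mu_k^2}2\big(\|\bq^k\|^2+\|\bB\|\big).
$$
The first claim follows from $\mu_kL\le1$.
By the Cauchy--Schwarz inequality:
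$$
1=(\one^\top\ba^k)^2\le(\one^\top\bG_k^{-1}\one)\,({\ba^k}^\top\bG_k\ba^k)=(\one^\top\bG_k^{-1}\one)\,\|\bq^k\|^2.
$$
Thus (\ref{EQ_rate}) implies $\mu_kL\|\bB\|\le\E\|\bq^k\|^2$, which gives the second claim.
\end{proof}
This last inequality is our only use of the second bound in (\ref{EQ_rate}).
It can replace that bound throughout, and it remains meaningful when $\bG_k$ is singular.

\section{Proof of Theorem \ref{Thm2}}\label{Sec_P2}
\begin{proof}
Theorem \ref{Thm1} gives (i)$\Rightarrow$(ii), and the proof of Corollary \ref{Cor1} gives (ii)$\Rightarrow$(iii).
Assume (iii) and fix $i$. For every $k>i$:
$$
g_i\overset{a}\ge\E\big\{J_{\ba^i}(\bt^k)-J_{\ba^i}(\bt^*)\big\}
\overset{b}\ge-\max_j\|\nabla J_j(\bt^*)\|\,\sqrt{d_k}.
$$
For (a), we applied Lemma \ref{Lem1} with $\bl=\ba^i$ at steps $i+1,\ldots,k-1$.
For (b), we used convexity and the Cauchy--Schwarz inequality.
Letting $k\to\infty$ gives (i).
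\end{proof}

\section{Proof of Theorem \ref{Thm3}}\label{Sec_P3}
\begin{proof}
Let $\bz_{\bl}$ be the unique minimizer of $J_{\bl}$, and put $u_{\bl}=J_{\bl}-J_{\bl}(\bz_{\bl})$.
Applying (\ref{EQ_curv}) around $\bz_{\bl}$, and minimizing its lower bound around $\bt$ over $\bt'$, we obtain:
\begin{align}\label{EQ_sandwich}
\frac\gamma2\|\bt-\bz_{\bl}\|^2\le u_{\bl}(\bt)\le\min\Big\{\frac L2\|\bt-\bz_{\bl}\|^2,\ \frac1{2\gamma}\|\nabla J_{\bl}(\bt)\|^2\Big\}.
\end{align}
At $\bt=\bz_{\bn}$, this gives $\gamma\|\bz_{\bl}-\bz_{\bn}\|\le\|\nabla\bJ(\bz_{\bn})(\bl-\bn)\|$.
So $\bz_{\bl}$ is continuous in $\bl$, and the minimum defining $u$ is attained.

Each $\bz_{\bl}$ is a Pareto solution, since a point dominating it would be a second minimizer of $J_{\bl}$.
Conversely, at a Pareto solution the minimum-norm combination $\bq$ of the gradients vanishes, since otherwise a short step along $-\bq$ lowers every loss by (\ref{EQ_descent}).
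Hence $\mathcal{P}=\{\bz_{\bl}:\bl\in\Delta\}$, which is compact.
Minimizing (\ref{EQ_sandwich}) over $\bl$ now gives the distance bounds in (\ref{EQ_merit}).

Fix $i$, and let $\bl$ be the lexicographically first minimizer of $u_{\bl}(\bt^i)$.
It is determined by the history at $i$, and:
\begin{align*}
\E u(\bt^{i+1})\le\E u_{\bl}(\bt^{i+1})
&\overset{a}\le\E u(\bt^i)-\frac{\mu_i}2\E\|\bq^i\|^2+\frac{L\mu_i^2}2\|\bB\|\\
&\overset{b}\le(1-\gamma\mu_i)\,\E u(\bt^i)+\frac{L\mu_i^2}2\|\bB\|.
\end{align*}
Here, (a) is Lemma \ref{Lem1}, and (b) uses $\|\bq^i\|^2\ge2\gamma u_{\ba^i}(\bt^i)\ge2\gamma u(\bt^i)$ from (\ref{EQ_sandwich}).
Multiplying by $2/L$ completes the proof of (\ref{EQ_merit}).

Finally, assume (\ref{EQ_rate}) and (\ref{EQ_vanish}).
Then $D_i\to0$ by the argument of Corollary \ref{Cor1}.
For the same $\bl$ and every $k\ge i$, (\ref{EQ_sandwich}) and Lemma \ref{Lem1} give:
$$
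\frac\gamma2\,\E\|\bt^k-\bz_{\bl}\|^2\le\E u_{\bl}(\bt^k)\le\E u_{\bl}(\bt^i)=\frac L2D_i.
$$
By the triangle inequality in mean square, $\E\|\bt^k-\bt^i\|^2\le4LD_i/\gamma$.
The iterates are therefore Cauchy in mean square, with a limit $\bt^\infty$, and letting $k\to\infty$ gives the stated bound.
Since $\E\dist(\bt^i,\mathcal{P})^2\to0$ and $\mathcal{P}$ is closed, $\bt^\infty\in\mathcal{P}$ almost surely.
\end{proof}
\end{document}
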